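\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Exact Minimax Constant for Gridless Denoising of Partially Observed Multiple Measurement Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atomic norm soft thresholding (AST) denoises $L$ snapshots recorded by $M$ elements of an $N$-element uniform array. In their work on SAR tomography, Gao et al.\ bounded its squared error by about $\frac87\sqrt{\sigma M(2L\log17+\log N)}$ times the atomic norm of the signal, where $\sigma$ is the noise variance. This paper determines the best possible coefficient. Over the atomic norm ball of radius $R$, the minimax squared error is asymptotically $R\sqrt{\sigma M}\max\{\sqrt{x-L},\sqrt L/2\}$, where $x\ge L$ solves $x-L-L\log(x/L)=\log(N/k)$ and $k=R\sqrt{M/(\sigma L)}$. The formula holds for every array of positive density, for randomly thinned arrays, and for every array when $L\gg\log N$. No sparsity, separation or randomness of the signal is assumed. The constant is approached arbitrarily closely by an estimator that solves polynomially many convex programs. Its main component reweights the atoms one snapshot at a time. When $L\gg\log N$, the coefficient of Gao et al.\ is reduced by a factor of $5.44$, and no least squares estimator with a fixed convex penalty reaches the optimum.
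\end{abstract}

\begin{IEEEkeywords}
Atomic norm, multiple measurement vectors (MMV), sparse arrays, minimax risk, regularization parameter, SAR tomography
\end{IEEEkeywords}

\section{Introduction}
In synthetic aperture radar (SAR) tomography, the data in one pixel are a superposition of complex sinusoids whose frequencies encode the elevations of the scatterers. On a small platform the array is incomplete, but several snapshots may be available. The statistical problem is then to denoise partially observed multiple measurement vectors (MMV) with continuous frequencies.

Bhaskar, Tang and Recht~\cite{AST} introduced atomic norm soft thresholding (AST) for one complete snapshot. Their error bound is the atomic norm of the signal times a regularization parameter of size $\sqrt{\sigma N\log N}$. Yang and Xie~\cite{YX} obtained the size $\sqrt{\sigma M\log N}$ for one incomplete snapshot. For $L$ complete snapshots, Li and Chi~\cite{LC} obtained a parameter asymptotic to $[\sigma N(L+\sqrt{2L\log N}+\log N)]^{1/2}$. Gao et al.~\cite{Gao} treated arbitrary arrays and arbitrary $L$. Bounds proportional to the number of sources are also known~\cite{TBR,LYTW}, but these concern complete arrays and separated frequencies.

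Exact constants are classical for orthogonal dictionaries. Donoho and Johnstone~\cite{DJ} found the asymptotic minimax risk over $\ell_1$ balls, which corresponds to one snapshot and frequencies on the Fourier grid. For block-sparse vectors with long blocks, James--Stein shrinkage improves on block soft thresholding~\cite{DJM}. For correlated dictionaries and one snapshot, worst-case rates over $\ell_1$ balls are known up to constant factors~\cite{RT}. These results do not give the constant for the continuous dictionary, in which atoms can be nearly parallel.

This paper finds that constant. The contributions are the following.
\begin{enumerate}[1)]
\item The minimax risk over an atomic norm ball is determined up to a factor $1+o(1)$, for every ratio of $L$ to $\log N$, under one condition on the array (Theorem~\ref{thm:main}). It is approached by a polynomial-time estimator that does not know the radius.
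\item Two nonasymptotic bounds are proved for every array. One lowers the regularization parameter of AST (Theorem~\ref{thm:ast}). The other concerns a new sequential estimator, whose coefficient for large $L$ is half of the smallest one quoted above (Theorem~\ref{thm:seq}).
\item For large $L$, every convex penalty is shown to exceed the minimax risk by at least $20\%$ (Theorem~\ref{thm:convex}). Retuning AST therefore cannot give the main result.
\end{enumerate}

Several ingredients are borrowed. Theorem~\ref{thm:ast} combines Maurey's sampling argument, as used in~\cite{RT}, with concentration about the median, as used in~\cite{BT}. The sequential estimator tracks the fixed-point condition of sparse Bayesian learning~\cite{WR} by the potential method of online learning~\cite{CL}, and its analysis uses Stein's identity~\cite{Stein}. Reweighted atomic norms go back to~\cite{RAM}, and duplication of a Gaussian observation to~\cite{Nem}. The Lipschitz property of proximal maps was used as an obstruction to optimality in~\cite{CM}.

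Section~\ref{sec:pre} sets up the model. Section~\ref{sec:method} constructs the estimators, Section~\ref{sec:main} states the minimax results, and Section~\ref{sec:con} concludes. The theorems are proved in the appendices.

\subsubsection*{Notations}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\ip XZ=\re\tr(X^HZ)$. A standard Gaussian matrix has independent $\mathcal{CN}(0,1)$ entries. Logarithms are natural. The risk of $\hat G$ is $\Ex\|\hat G-G\|^2$; division by $ML$ gives the per-element error of~\cite{Gao}.

\section{Preliminaries}\label{sec:pre}

\subsection{Gridless Denoising}
Let $\Omega\subset\{0,\dots,N-1\}$ have $M$ elements, and put $a(\omega)=(e^{2\pi i n\omega})_{n\in\Omega}$. We observe
\[
Y=G+E\in\mathbb C^{M\times L},
\]
where $G$ is deterministic and $E$ has independent $\mathcal{CN}(0,\sigma)$ entries with $\sigma$ known. The atomic norm is
\[
\|G\|_\cA=\inf\Big\{\sum_j\|\gamma_j\|:\ G=\sum_j a(\omega_j)\gamma_j,\ \gamma_j\in\mathbb C^{1\times L}\Big\},
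\]
and AST returns the minimizer of $\frac12\|X-Y\|^2+\tau\|X\|_\cA$. The guarantee in~\cite{Gao} is
\begin{equation}\label{eq:old}
\Ex\|\hat G-G\|^2\le\tau_0\|G\|_\cA,\qquad
\tau_0=\frac{8\sqrt{\sigma M}}{7-8/p}\sqrt{2L\log17+\log(\pi Np+1)+1},
\end{equation}
for $\tau=\tau_0$ and $p=4L\log(6L+\log N)$. Strictly, such a bound needs an additive term, because the risk at $G=0$ is positive. The bounds below include one.

In all constructions and proofs we rescale to $\sigma=1$. We use the unit atoms $\varphi(\omega)=a(\omega)/\sqrt M$ and their atomic norm $\|X\|_1=\sqrt M\|X\|_\cA$. This norm dominates the nuclear and Frobenius norms.

\subsection{Grid Approximation}
For an integer $Q$, let $n=QN$ and $\varphi_j=\varphi(j/n)$, $1\le j\le n$. The following fact is standard~\cite{AST}.

\begin{lemma}\label{lem:grid}
If $Q\ge4$, every $X$ can be written as $\sum_{j=1}^n\varphi_j\gamma_j$ with $\sum_j\|\gamma_j\|\le\|X\|_1/(1-\pi/Q)$.
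\end{lemma}
\begin{proof}
For a matrix $Z$ and a unit vector $b$, the trigonometric polynomial $f(\omega)=\varphi(\omega)^HZb$ satisfies $|f'|\le2\pi N\sup|f|$ by Bernstein's inequality. Every frequency is within $1/(2n)$ of the grid. Hence $\max_j\|\varphi_j^HZ\|\ge(1-\pi/Q)\sup_\omega\|\varphi(\omega)^HZ\|$, and the claim is the dual inequality.
\end{proof}

\subsection{Gaussian Tools}
For $y\ge L$ define the increasing convex function
\[
\Lambda(y)=y-L-L\log(y/L).
\]
For $\delta>0$ it satisfies
\begin{equation}\label{eq:stable}
\Lambda((1+\delta)y)-\Lambda(y)\ge(\delta-\log(1+\delta))\,y .
\end{equation}
Thus changing $\Lambda(y)$ by $o(y)$ changes $y$ by $o(y)$. For a standard Gaussian $K\times L$ matrix $W$, Chernoff's bound reads
\begin{equation}\label{eq:chernoff}
\Prb(\|W\|^2>Ky)\le e^{-K\Lambda(y)} .
\end{equation}
A real $1$-Lipschitz function $f$ of $W$ has variance at most $1/2$, and $\Prb(f-\Ex f>u)\le e^{-u^2}$ for $u>0$~\cite{Ledoux}. Stein's identity~\cite{Stein} states that $\Ex\ip W{F(W)}=\frac12\Ex\operatorname{div}F(W)$ for a Lipschitz map $F$, with the divergence taken in real coordinates.

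\section{Proposed Framework: Sequential Reweighting}\label{sec:method}

\subsection{Choosing the Regularization Parameter}
\begin{theorem}\label{thm:ast}
Let $Q\ge4$ and $1\le K\le N$ be integers. Define $x_K\ge L$ by $\Lambda(x_K)=\log(2eQN/K)$, and set
\[
\tau=\frac{\sqrt{\sigma Mx_K}}{1-\pi/Q}.
\]
For every array and every $G$, the AST estimate satisfies
\[
\big(\Ex\|\hat G-G\|^2\big)^{1/2}\le\big(\tau\|G\|_\cA\big)^{1/2}+\sqrt\sigma\big(\sqrt{Kx_K}+1\big).
\]
\end{theorem}

With $Q=64$ we have $\tau<\tau_0$ for all $N$, $L$ and $K$. Indeed, $\Lambda(y)\ge\frac{16}{17}y-L\log17$ gives $\tau^2\le1.18\,\sigma M(L\log17+\log(348N))$, whereas $p>7$ gives $\tau_0^2\ge1.3\,\sigma M(L\log17+\log(1000N))$.

\subsection{Reweighting One Snapshot at a Time}\label{sec:seq}
The parameter $\tau$ exceeds $\sqrt{\sigma ML}$ because AST compares its threshold with the whole energy of the residual along an atom. The next estimator discounts the part of that energy which is due to noise.

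Fix $0<\eta\le1/12$ and define the increasing convex barrier
\[
\Phi(A)=-\eta^{-2}\log(1-e^{\eta A})\quad(A<0),\qquad \Phi(A)=+\infty\quad(A\ge0).
\]
Let $\psi_1,\dots,\psi_n$ be vectors of norm at most one in a subspace $\mathcal H\subset\mathbb C^M$. Each carries a state $A_j<0$. A snapshot $y\in\mathcal H$ is processed by computing
\begin{equation}\label{eq:step}
z=\arg\min_{z\in\mathcal H}\ \|y-z\|^2+\sum_j\Phi\big(A_j+|\psi_j^Hz|^2\big),\qquad \hat g=y-z .
\end{equation}
The objective is smooth and strongly convex on an open convex set containing $0$, and it blows up at the boundary. So $z$ is a smooth function of $y$.

Let $J$ be the real Jacobian of $y\mapsto z$, given explicitly in \eqref{eq:jac}. Let $F_j$ be the map $z\mapsto\psi_j^Hz$, viewed as a real linear map into $\mathbb R^2$. The states are updated by
\begin{equation}\label{eq:update}
u_j=\psi_j^Hz,\qquad s_j=\tfrac12\tr(F_jJF_j^T),\qquad A_j^+=A_j+|u_j|^2-s_j-12\eta .
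\end{equation}
We will see that $0\le s_j\le1$. In particular the states remain negative.

\begin{theorem}\label{thm:seq}
Let $Q\ge4$ and $\alpha=\eta^{-1}\log(2QN/\eta^2)$. Take $\mathcal H=\mathbb C^M$ and $\psi_j=\varphi_j$, and start from $A_j=-\alpha$. Apply \eqref{eq:step}--\eqref{eq:update} to the columns of $Y/\sqrt\sigma$ in turn, and multiply the outputs by $\sqrt\sigma$. For every array and every $G$,
\[
\Ex\|\hat G-G\|^2\le\frac{\sqrt{\sigma M\,(L/4+12\eta L+\alpha)}}{1-\pi/Q}\,\|G\|_\cA+\sigma .
\]
\end{theorem}

If $L/\log N\to\infty$, the choices $Q=L$ and $\eta=\sqrt{\log(NL)/L}$ make the coefficient $(\frac12+o(1))\sqrt{\sigma ML}$.

\subsection{The Complete Estimator}\label{sec:full}
For a radius $R$, define
\begin{equation}\label{eq:param}
r=R\sqrt{M/\sigma},\qquad k=\frac r{\sqrt L},\qquad \ell=\log\frac Nk,\qquad \Lambda(x)=\ell,\qquad
\kappa=\max\Big\{\sqrt{x-L},\frac{\sqrt L}2\Big\},
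\end{equation}
where $k\le M$. The number $k$ counts how many sources of unit beamformer signal-to-noise ratio fit in the ball. We have $L+\ell\le x\le2(L+\ell)$ and $x/5\le\kappa^2\le x$.

When $L$ and $\ell$ are comparable, the term $\alpha$ in Theorem~\ref{thm:seq} is too large. We reduce it by reweighting only a short list of atoms. Fix $0<\varepsilon\le1/12$ and put
\[
Q=\lceil x\rceil+3,\qquad K=\lceil r/x\rceil,\qquad m=\lceil1/\varepsilon\rceil,\qquad\eta=\varepsilon,\qquad\alpha=\varepsilon x/m .
\]
If $L<\varepsilon x$, return the AST estimate of Theorem~\ref{thm:ast}. Otherwise proceed as follows.
\begin{enumerate}[Step 1.]
\item \emph{Remove very strong directions.} Draw a standard Gaussian $W$. The matrices $Y_0=Y-\sqrt x\,W$ and $Y_1=Y+W/\sqrt x$ are independent, with noise variances $1+x$ and $\nu^2=1+1/x$. Apply the AST of Theorem~\ref{thm:ast} to $Y_0$. Let $P$ project onto the left singular vectors of the result with singular value above $x^2$. Put $\mathcal H=\ker P$ and $\psi_j=(I-P)\varphi_j$.

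\item \emph{Mix the snapshots.} Draw a Haar unitary $V\in\mathbb C^{L\times L}$. Let $y_1,\dots,y_L$ be the columns of $(I-P)Y_1V/\nu$. Split $\{1,\dots,L\}$ into $m$ intervals, called blocks, whose lengths differ by at most one.

\item \emph{Filter each block $b$ separately.} Atom $j$ is \emph{triggered} at the start of the block if
\begin{equation}\label{eq:screen}
\sum_{l\notin b}\big(|\psi_j^Hy_l|^2-\|\psi_j\|^2\big)>\kappa^2+2\varepsilon x .
\end{equation}
Process the snapshots of $b$ in order by \eqref{eq:step}. Atom $j$ is also triggered once the sum of $|\psi_j^H\hat g_l|^2$ over the processed snapshots of $b$ exceeds $1$.

When first triggered, an atom becomes \emph{active}, provided fewer than $ke^{\varepsilon\alpha/2}$ atoms are already active. Ties are broken by index. It starts from $A_j=-\alpha$ and follows \eqref{eq:update} until the block ends. Inactive atoms have $A_j=-2x/\varepsilon$ at every snapshot.

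\item \emph{Assemble.} With $\hat G'=[\hat g_1,\dots,\hat g_L]$, return $\hat G=PY_1+\nu\hat G'V^H$.
\end{enumerate}
The dependence on $R$ is removed by a selection step at the end of Appendix~\ref{app:upper}.

\section{Exact Minimax Risk}\label{sec:main}

\subsection{Main Result}
Consider any sequence of problems $(\Omega,N,L,\sigma,R)$ with
\begin{equation}\label{eq:regime}
r/\sqrt x\to\infty,\qquad k/M\to0 .
\end{equation}
The first condition says that the ball holds many sources of the critical amplitude. The second says that they are few compared with the sensors. Together they force $k,\ell,x\to\infty$.

Let $D(q)$ be the largest squared operator norm of a matrix whose columns are at most $q$ of the vectors $\varphi(j/N)$, $1\le j\le N$. The condition on the array is
\begin{equation}\label{eq:reg}
\log D(ke^{cx})=o(x)\quad\text{for some fixed }c>0 .
\end{equation}
No lower bound on singular values is required.

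\begin{theorem}\label{thm:main}
Under \eqref{eq:regime} and \eqref{eq:reg},
\[
\inf_{\hat G}\ \sup_{\|G\|_\cA\le R}\Ex\|\hat G-G\|^2=(1+o(1))\,\kappa\sqrt{\sigma M}\,R .
\]
For every $\delta>0$, a randomized estimator that does not use $R$ has maximal risk at most $(1+\delta+o(1))\kappa\sqrt{\sigma M}R$. Apart from linear algebra, it solves $O_\delta(L\log M)$ convex programs of size polynomial in $N$ and $L$.
\end{theorem}

As usual, the convex programs are taken to be solved exactly.

The two branches of $\kappa$ meet at $\ell=(\frac14-\log\frac54)L$, that is, at $L\approx37.2\,\ell$. With fewer snapshots, the hardest signals consist of sources just too weak to be located. With more, they consist of sources whose amplitudes are hard to estimate even when the frequencies are known.

For $L\gg\log N$, the coefficient $\tau_0$ in \eqref{eq:old} exceeds the optimum by the factor $\frac{16}7\sqrt{2\log17}\approx5.44$. For fixed $L$ the factor is asymptotic to $\frac87\sqrt{\log N/\log(N/k)}$, which is unbounded when $k=N^{1-o(1)}$.

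\subsection{Arrays Covered}
Since $\sum_{j=1}^N\varphi(j/N)\varphi(j/N)^H=(N/M)I$, we always have $D(q)\le N/M$. Thus \eqref{eq:reg} holds for \emph{every} array with
\[
\log(N/M)=o(L+\ell).
\]
This includes all arrays with $N/M$ bounded, for any $L$. It includes all arrays when $L/\ell\to\infty$, because $\log(N/M)\le\ell$.

Now keep each element independently with probability $N^{\beta-1}$, where $0<\beta\le1$. By the restricted isometry theorem of Rudelson and Vershynin~\cite{RV}, $D(q)\le2$ with probability tending to one if $q\log^4N=o(N^\beta)$. Hence \eqref{eq:reg} holds for typical such arrays when $L=O(\log N)$ and $k\le N^{\beta'}$ with fixed $\beta'<\beta$.

Without \eqref{eq:reg}, the proofs still give the lower bound with $\sqrt L/2$ and the upper bound with $\sqrt x\le\sqrt5\,\kappa$ in place of $\kappa$. In particular, when $L=o(\ell)$, the upper bound of Theorem~\ref{thm:main} holds for every array and is achieved by AST.

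\subsection{Limits of Convex Penalties}
\begin{theorem}\label{thm:convex}
Assume \eqref{eq:regime}, with arbitrary arrays. Let $\hat G$ minimize $\frac12\|X-Y\|^2+f(X)$, where $f$ is a closed proper convex function that may depend on $(\Omega,N,L,\sigma,R)$. Then
\[
\sup_{\|G\|_\cA\le R}\Ex\|\hat G-G\|^2\ge(c_0-o(1))\sqrt{\sigma ML}\,R,\qquad
c_0=2\Big(\frac{\sqrt5-1}2\Big)^{5/2}>0.6 .
\]
\end{theorem}

Thus, under \eqref{eq:reg} and for $L\ge38\,\ell$, AST with any deterministic $\tau$ has asymptotically at least $1.2$ times the minimax risk.

\section{Conclusion}\label{sec:con}
The optimal coefficient of the atomic norm in the denoising bound for partially observed MMV is $\kappa\sqrt{\sigma M}$. AST with a lowered threshold attains it when $L=o(\ell)$. With many snapshots no fixed convex penalty does, and sequential reweighting closes the gap. The exact constant is asymptotic and concerns the signal on the observed elements. For arrays that violate \eqref{eq:reg} we have proved upper and lower bounds, but the exact constant remains open.

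\appendices

\section{Proof of Theorem~\ref{thm:ast}}
Put $t=\sqrt{x_K}/(1-\pi/Q)$ and $\mathcal C=\{Z:\ip ZX\le t\|X\|_1\text{ for all }X\}$. By Moreau's decomposition, $Z=Y-\hat G$ is the projection of $Y$ onto $\mathcal C$. Let $E_0$ be the projection of $E$ onto $\mathcal C$, and put $d=\|E-E_0\|$. The error $\Delta=\hat G-G=E-Z$ satisfies
\[
\|\Delta\|^2=\ip{E-E_0}\Delta+\ip{E_0-Z}{Y-Z}+\ip{Z-E_0}G .
\]
The middle term is nonpositive, and $\Ex E_0=0$ by symmetry. So $\Ex\|\Delta\|^2\le\Ex(d\|\Delta\|)+t\|G\|_1$, which implies
\begin{equation}\label{eq:dist}
(\Ex\|\Delta\|^2)^{1/2}\le(t\|G\|_1)^{1/2}+(\Ex d^2)^{1/2}.
\end{equation}

By \eqref{eq:chernoff} and $\binom nK\le(en/K)^K$, with probability at least $1/2$ the projection of $E$ onto the span of any $K$ grid atoms has squared norm at most $Kx_K$. Work on this event. Write any $X\ne0$ as in Lemma~\ref{lem:grid}, and let $b=\sum_j\|\gamma_j\|$. Let $X_K$ be the average of $K$ independent matrices, each equal to $b\varphi_j\gamma_j/\|\gamma_j\|$ with probability $\|\gamma_j\|/b$. Its mean is $X$, and its mean squared norm is at most $\|X\|^2+b^2/K$. Averaging $\ip E{X_K}\le\sqrt{Kx_K}\|X_K\|$ gives
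\[
\ip EX\le\sqrt{Kx_K}\,\|X\|+t\|X\|_1 .
\]
Since $d=\sup_{\|X\|\le1}(\ip EX-t\|X\|_1)$, a median of $d$ is at most $\sqrt{Kx_K}$. The function $d$ is $1$-Lipschitz in $E$, and a median lies within one standard deviation of the mean. So the mean squared deviation of $d$ from that median is at most $1$. Hence $(\Ex d^2)^{1/2}\le\sqrt{Kx_K}+1$, and \eqref{eq:dist} gives the theorem. \qed

\section{Proof of Theorem~\ref{thm:seq}}
\begin{lemma}\label{lem:step}
Fix the states $A_j<0$, and let $y=g+e$ with $g\in\mathcal H$ fixed and $e$ standard Gaussian on $\mathcal H$. Then $0\le s_j\le1$, and
\begin{align}
\Ex\|\hat g-g\|^2&\le\Ex\ip zg+(1-2\eta)\sum_j\Ex\big[\Phi(A_j)-\Phi(A_j^+)\big],\label{eq:loss}\\
|\Ex u_j|^2&\le\Ex(A_j^+-A_j)+\tfrac14+12\eta .\label{eq:bias}
\end{align}
\end{lemma}

\begin{proof}
Put $B_j=A_j+|u_j|^2$ and $p_j=\Phi'(B_j)$. The optimality condition in \eqref{eq:step} is $y-z=\sum_jp_j\psi_ju_j$. Differentiating it, with $u_j$ viewed as a vector in $\mathbb R^2$, gives
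\begin{equation}\label{eq:jac}
J=\Big(I+\sum_jH_j\Big)^{-1},\qquad H_j=F_j^T\big(p_jI+2\Phi''(B_j)u_ju_j^T\big)F_j\succeq0 .
\end{equation}
Thus $0\preceq F_jJF_j^T\preceq I$ and $0\le s_j\le1$.

Let $\xi_j=\psi_j^He$, so that $\Ex|\xi_j|^2\le1$. Stein's identity gives $\Ex\re(\bar\xi_ju_j)=\Ex s_j$. Expanding $\Ex|u_j-\Ex u_j-\xi_j/2|^2\ge0$ yields $|\Ex u_j|^2\le\Ex(|u_j|^2-s_j)+1/4$. This is \eqref{eq:bias}.

Next put $d_j=\frac12\tr(H_jJ)$. Since $I-J=\sum_jH_jJ$, Stein's identity gives $\Ex\ip e{\hat g}=\sum_j\Ex d_j$. Using $\hat g-g=e-z$, we obtain
\[
\Ex\|\hat g-g\|^2=\Ex\ip{e-z}{\hat g-g}=\Ex\ip zg+\sum_j\Ex\big(d_j-p_j|u_j|^2\big).
\]
Dropping the index $j$, it remains to prove the pointwise bound
\begin{equation}\label{eq:point}
d-p|u|^2\le(1-2\eta)\big(\Phi(A)-\Phi(A^+)\big).
\end{equation}
From \eqref{eq:jac} we have $d\le ps+\Phi''(B)|u|^2$. We also have $d\le1$, because $J\preceq(I+H_j)^{-1}$ and $\rank H_j\le2$. Convexity gives $p|u|^2\ge\Phi(B)-\Phi(A)$. Finally,
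\[
B-A^+=s+12\eta\in[12\eta,2],\qquad
\Phi'(w)=\frac{e^{\eta w}}{\eta(1-e^{\eta w})},\qquad
\frac{\Phi''(w)}{\Phi'(w)}=\frac\eta{1-e^{\eta w}} .
\]

Suppose first that $e^{\eta B}\le1/2$. Then $\Phi''\le2\eta\Phi'$ on $(-\infty,B]$, so
\[
d-p|u|^2\le ps-(1-2\eta)\big(\Phi(B)-\Phi(A)\big).
\]
Moreover $\Phi'(A^+)\ge pe^{-4\eta}$, so
\[
(1-2\eta)\big(\Phi(B)-\Phi(A^+)\big)\ge(1-6\eta)\,p\,(s+12\eta)\ge ps .
\]
These two inequalities give \eqref{eq:point}.

Suppose instead that $e^{\eta B}>1/2$. Then $d-p|u|^2\le1-(1-2\eta)(\Phi(B)-\Phi(A))$, while
\[
(1-2\eta)\big(\Phi(B)-\Phi(A^+)\big)\ge(1-2\eta)\,12\eta\,\Phi'(B-1)\ge6(1-2\eta)e^{-\eta}\ge1 .
\]
Again \eqref{eq:point} follows.
\end{proof}

To prove the theorem, write $G=\sum_j\varphi_j\gamma_j$ as in Lemma~\ref{lem:grid}. Apply Lemma~\ref{lem:step} to snapshot $l$, conditionally on the earlier ones. Summing \eqref{eq:loss} over $l$ gives
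\[
\Ex\|\hat G-G\|^2\le\sum_j\sum_l\re\big(\overline{\Ex u_{jl}}\,\gamma_{jl}\big)+n\Phi(-\alpha).
\]
Each state starts at $-\alpha$ and stays negative. So \eqref{eq:bias} and Jensen's inequality give $\sum_l|\Ex u_{jl}|^2\le\alpha+(\frac14+12\eta)L$. The Cauchy--Schwarz inequality and $n\Phi(-\alpha)\le1$ complete the proof. \qed

\section{Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}
Fix $\varepsilon$. All estimates are uniform over $\|G\|_1\le r$, and implied constants may depend on $\varepsilon$ and $c$. Condition \eqref{eq:reg} enters through the next lemma.

\begin{lemma}\label{lem:count}
For $Q\ge1$ put $D_*=QD(ke^{cx})$. If $D_*\|X\|^2\le ke^{cx}-1$, then at most $D_*\|X\|^2$ of the $QN$ grid atoms satisfy $\|\varphi_j^HX\|>1$.
\end{lemma}
\begin{proof}
Otherwise choose $q=\lfloor D_*\|X\|^2\rfloor+1\le ke^{cx}$ such atoms. The grid is a union of $Q$ translates of the $N$-point grid, and translation multiplies the atoms by a unitary matrix. Summing over the chosen atoms gives $q<\sum\|\varphi_j^HX\|^2\le D_*\|X\|^2$, a contradiction.
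\end{proof}

\subsection{Few Snapshots}
With $Q$ and $K$ as in Section~\ref{sec:full}, we have $\Lambda(x_K)\le\ell+O(\log x)$. So $x_K\le(1+o(1))x$ by \eqref{eq:stable}. Also $Kx_K=O(r+x)=o(\sqrt x\,r)$. By Theorem~\ref{thm:ast}, AST has risk at most $(1+o(1))\sqrt x\,r$ on every array. If $L<\varepsilon x$, then $\sqrt x\le\kappa/\sqrt{1-\varepsilon}\le(1+\varepsilon)\kappa$. From now on assume $\varepsilon x\le L\le x$.

\subsection{The Strong Directions}
Let $X$ be the estimate in Step~1. Theorem~\ref{thm:ast}, with variance $1+x$, gives $\Ex\|X-G\|^2=O(x^2r)$. The matrix $PX$ minimizes $x^4\rank B+\|X-B\|^2$ over $B$. Compare it with the part of $G$ whose singular values $\lambda_i(G)$ exceed $x^2$. This gives
\[
x^4\rank P+\|(I-P)X\|^2\le2\sum_i\min\{\lambda_i(G)^2,x^4\}+2\|X-G\|^2\le2x^2r+2\|X-G\|^2 .
\]
Put $G'=(I-P)GV/\nu$. It follows that $\Ex\rank P=O(r/x^2)$ and $\Ex\|G'\|^2=O(x^2r)$. Since $P$ is independent of $Y_1$,
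\begin{equation}\label{eq:split}
\Ex\|\hat G-G\|^2=\nu^2\big(L\,\Ex\rank P+\Ex\|\hat G'-G'\|^2\big)=\nu^2\,\Ex\|\hat G'-G'\|^2+o(r).
\end{equation}

\subsection{Reduction to One Atom}
Given $(Y_0,V)$, we have $y_l=g_l'+e_l$, where the $e_l$ are independent standard Gaussians on $\mathcal H$. For $l$ in block $b$, let $\mathcal F_l$ be generated by $Y_0$, $V$, the snapshots outside $b$, and the earlier snapshots in $b$. The states used at time $l$ are $\mathcal F_l$-measurable, and $e_l$ is independent of $\mathcal F_l$. So Lemma~\ref{lem:step} applies to $\Ex_l=\Ex(\,\cdot\mid\mathcal F_l)$.

Sum \eqref{eq:loss} over $l$. The potential terms of an active atom telescope within its block. Those of an inactive atom are at most $\Phi(-2x/\varepsilon)$ each. Their total is at most
\[
m\big(ke^{\varepsilon\alpha/2}+1\big)\Phi(-\alpha)+Ln\,\Phi(-2x/\varepsilon)=o(k),
\]
because $n=Qke^\ell$ and $\ell\le x$. Write $G=\sum_j\varphi_j\gamma_j$ as in Lemma~\ref{lem:grid}, and let $w_j=\gamma_jV/\|\gamma_j\|$ for $\gamma_j\ne0$. Then
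\begin{equation}\label{eq:Sj}
\Ex\|\hat G'-G'\|^2\le\frac1\nu\sum_j\|\gamma_j\|\,\Ex S_j+o(r),\qquad S_j=\sum_l\re(\bar u_{jl}w_{jl}).
\end{equation}

A state decreases by at most $2$ per snapshot. The barrier therefore gives the deterministic bound
\begin{equation}\label{eq:crude}
|u_{jl}|^2\le\max\{2x/\varepsilon,\ \alpha+2L\}=O(x).
\end{equation}
Hence $S_j=O(x)$, and \eqref{eq:Sj} yields $\Ex\|\hat G'\|^2=O(x^2r)$.

\subsection{The List Is Rarely Full}
Suppose that
\begin{equation}\label{eq:quiet}
\|\psi_j^HG'\|\le1,\qquad\|\psi_j^H\hat G'\|\le1,\qquad\sum_l|\psi_j^He_l|^2\le x\|\psi_j\|^2 .
\end{equation}
The left side of \eqref{eq:screen} is then at most $x-L+|b|+2\sqrt x+1$, which is less than $\kappa^2+2\varepsilon x$ for large $x$. So atom $j$ is never triggered.

Let $n_0$ count the atoms that violate the last inequality in \eqref{eq:quiet}. By \eqref{eq:chernoff}, $\Ex n_0\le ne^{-\ell}=Qk$. By \eqref{eq:reg}, $D_*=e^{o(x)}$. Thus
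\[
U=D_*\|G'\|^2+D_*\|\hat G'\|^2+n_0
\]
has mean at most $ke^{o(x)}$. Fix $0<\zeta<\min\{c,\varepsilon^2/(2m)\}$. By Markov's inequality, $U\le ke^{\zeta x}$ with probability at least $1-e^{-\zeta x+o(x)}$.

On this event Lemma~\ref{lem:count} applies to $G'$ and $\hat G'$. Their columns lie in $\mathcal H$, so $\psi_j$ may be replaced by $\varphi_j$ in \eqref{eq:quiet}. At most $U<ke^{\varepsilon\alpha/2}$ atoms are therefore triggered, and each of them becomes active.

\subsection{The Bound for One Atom}
Fix $j$ and drop it from the notation. Put
\[
h^2=\kappa^2+12\varepsilon x\le2x,\qquad\mu_l=\psi^Hg_l',\qquad\xi_l=\psi^He_l .
\]
Let $\chi_l$ indicate that the atom is active at time $l$. It is $\mathcal F_l$-measurable.

\emph{Active times.} The increments of the state sum to at most $\alpha$ in each block, and $\frac14+12\varepsilon\le h^2/L$. So \eqref{eq:bias} gives $\Ex\sum_l\chi_l|\Ex_lu_l|^2\le\varepsilon x+(h^2/L)\Ex\sum_l\chi_l$. Using $|ab|\le|a|^2/(2h)+h|b|^2/2$, we obtain
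\begin{equation}\label{eq:active}
\Ex\sum_l\chi_l\re(\bar u_lw_l)\le\frac{\varepsilon x}{2h}+\frac h2\,\Ex\sum_l\chi_l\Big(\frac1L+|w_l|^2\Big).
\end{equation}

\emph{A good event.} Call $v\in\mathbb C^L$ \emph{flat} if, for every interval $T$,
\[
\Big|\sum_{l\in T}|v_l|^2-\frac{|T|}L\|v\|^2\Big|\le L^{-1/3}\|v\|^2 .
\]
Given $Y_0$, each of $w$ and $\mu$ is uniform on a sphere. The partial sum above is $2$-Lipschitz on the unit sphere. By L\'evy's concentration inequality~\cite{Ledoux} and a union bound, both vectors are flat except with probability $O(L^2e^{-c'L^{1/3}})$, for an absolute $c'>0$.

If $\mu$ is flat and $\|\mu\|>h$, then for large $x$ every block satisfies
\[
\sum_{l\notin b}|\mu_l|^2\ge(1-\varepsilon-o(1))h^2\ge\kappa^2+9\varepsilon x .
\]
This sum is the conditional mean of the left side of \eqref{eq:screen}. The test \eqref{eq:screen} compares the $1$-Lipschitz statistic $(\sum_{l\notin b}|\psi^Hy_l|^2)^{1/2}$ with a threshold of at most $\sqrt{3x}$. Its mean exceeds that threshold by a positive multiple of $\sqrt x$. So \eqref{eq:screen} fails with probability exponentially small in $x$.

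Let $\mathcal E$ be the event that all triggered atoms become active, that $w$ and $\mu$ are flat, and that \eqref{eq:screen} holds in every block if $\|\mu\|>h$. We have shown that $\Prb(\mathcal E^c)=o(x^{-2})$.

\emph{Inactive times.} Since $\Ex_l\xi_l=0$, their contribution to $\Ex S$ is the expectation of
\[
S'=\sum_l(1-\chi_l)\re\big(\overline{(u_l-\xi_l)}\,w_l\big),\qquad u_l-\xi_l=\mu_l-\psi^H\hat g_l .
\]
By \eqref{eq:crude}, $\Ex|S'|^2=O(x^2)$, so $\mathcal E^c$ contributes $o(1)$.

On $\mathcal E$, there are no inactive times unless $\|\mu\|\le h$. In each block the inactive times form an initial interval. With its last point removed, the sum of $|\psi^H\hat g_l|^2$ over that interval is at most $1$. Treating the last points separately, we get
\[
S'\le\sum_l(1-\chi_l)|\mu_l||w_l|+\sqrt m+m\max_l(|u_l|+|\xi_l|)|w_l| .
\]
Flatness gives $|w_l|^2\le2L^{-1/3}$. By \eqref{eq:crude} and $\Ex\max_l|\xi_l|\le\sqrt L$, the last two terms contribute $o(\sqrt x)$. Flatness also gives
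\[
\sum_l(1-\chi_l)|\mu_l|^2\le h^2\Big(\frac1L\sum_l(1-\chi_l)+mL^{-1/3}\Big).
\]
Consequently
\begin{equation}\label{eq:inactive}
\Ex S'\le\frac h2\,\Ex\sum_l(1-\chi_l)\Big(\frac1L+|w_l|^2\Big)+o(\sqrt x).
\end{equation}

Add \eqref{eq:active} and \eqref{eq:inactive}, and use $\|w\|=1$ and $x\le5\kappa^2$. Uniformly in $j$,
\[
\Ex S_j\le h+\frac{\varepsilon x}{2h}+o(\sqrt x)\le(1+33\varepsilon+o(1))\kappa .
\]
Since $\sum_j\|\gamma_j\|\le(1+o(1))r$, equations \eqref{eq:split} and \eqref{eq:Sj} bound the risk by $(1+33\varepsilon+o(1))\kappa r$. As $\varepsilon$ is arbitrary, the minimax upper bound follows.

\subsection{Unknown Radius}
As in Step~1, duplicate $Y$ into independent observations with variances $1+\varepsilon$ and $1+1/\varepsilon$. From the first, compute the estimates $X_i$ for all radii with $k=(1+\varepsilon)^i\in[1,M]$. Return the estimate $\hat X$ closest to the second observation, whose noise we call $E'$.

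For any fixed $i$, let $\xi$ be the largest value of $|\ip{E'}{X_{i'}-X_i}|/\|X_{i'}-X_i\|$ over $i'$, with $0/0=0$. The selection rule gives $\|\hat X-G\|^2\le\|X_i-G\|^2+2\xi\|\hat X-X_i\|$, and hence
\[
\|\hat X-G\|\le\|X_i-G\|+2\xi .
\]
There are $O(\log M)$ candidates, so $\Ex\xi^2=O(\log\log M)$. This is $o(\kappa r)$, because $\log N=\ell+\log k=o(\kappa r)$.

Choose $i$ with radius in $[R,(1+\varepsilon)R]$. The changes of radius and variance alter $\ell$ by $O(1)$. By \eqref{eq:stable} they alter $x$ and $\kappa$ by factors $1+o(1)$, and they preserve \eqref{eq:regime} and \eqref{eq:reg} with $c/2$ in place of $c$. The risk of $\hat X$ is thus at most $((1+\varepsilon)^{3/2}(1+33\varepsilon)+o(1))\kappa r$. Taking $\varepsilon$ small in terms of $\delta$ completes the proof. \qed

\section{Lower Bounds}

\subsection{The Bound $\sqrt L\,r/2$ for Every Array}
Fix $p>0$ and $0<\varepsilon<1$, and let $K=\lfloor(1-\varepsilon)k/\sqrt p\rfloor$. Let $\Psi$ have $K$ columns $\varphi(\omega_i)$ with independent uniform frequencies. Take $G=\Psi\Gamma$, where $\Gamma$ has independent $\mathcal{CN}(0,p)$ entries, and put $T=p\Psi\Psi^H$.

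We have $\Ex\,\varphi(\omega)\varphi(\omega)^H=I/M$, so $\Ex\|\Psi^H\Psi-I\|^2\le K^2/M=o(K)$. Hence every fixed Lipschitz function $\theta$ on $[0,\infty)$ with $\theta(0)=0$ satisfies
\begin{equation}\label{eq:trace}
\Ex\tr\theta(T)=K\theta(p)+o(K).
\end{equation}
Even when the frequencies are revealed, the Bayes risk is
\begin{equation}\label{eq:bayes}
L\,\Ex\tr\big(T(I+T)^{-1}\big)=KL\Big(\frac p{1+p}+o(1)\Big).
\end{equation}

Since $\|G\|_1\le\sqrt K\|\Gamma\|$, \eqref{eq:chernoff} shows that $\|G\|_1>r$ has probability exponentially small in $KL$. By Cauchy--Schwarz,
\begin{equation}\label{eq:trunc}
\Ex\big[(r^2+\|G\|^2)\mathbf 1\{\|G\|_1>r\}\big]=o(1).
\end{equation}
Projecting an estimator onto the ball does not increase its risk there, and makes $\|\hat G\|\le r$. So the minimax risk is at least \eqref{eq:bayes} minus $o(1)$. Taking $p=1$ and letting $\varepsilon\downarrow0$ gives $(\frac12-o(1))kL=(\frac12-o(1))\sqrt L\,r$.

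\subsection{The Bound $\sqrt{x-L}\,r$}
To finish Theorem~\ref{thm:main}, we may assume $\kappa^2=x-L\ge L/4$. Then $L/x\le4/5$, which implies $\ell=\Lambda(x)\ge x/50$.

Fix $0<\varepsilon\le1/2$, and put $t=(1-\varepsilon)\kappa$ and $K=\lfloor r/t\rfloor$. Then $K\to\infty$ and $K/4\le k\le Ke^{o(x)}$. Use the grid with $Q=1$, and choose $K$ disjoint groups of $\lfloor N/K\rfloor\ge e^\ell/8$ atoms. Let
\[
G=t\sum_{i=1}^K\varphi_{j_i}b_i,
\]
where $j_i$ is uniform in group $i$, $b_i$ is a uniform unit row vector, and all are independent. This prior is supported in the ball, and $\Ex\|G\|^2=Kt^2$.

Let $X=\Ex(G\mid Y)$. The Bayes risk is $Kt^2-\Ex\ip XG$. We always have $\|G\|^2\le D_*Kt^2$, so the same bound holds for $\|X\|^2$. By Lemma~\ref{lem:count}, the list $\mathcal L(Y)=\{j:\|\varphi_j^HX\|>1\}$ has at most $Ke^{o(x)}$ elements. Let $K'$ be the number of $i$ with $j_i\in\mathcal L(Y)$. Separating the listed sources from the others gives
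\begin{equation}\label{eq:overlap}
\ip XG\le Kt+D_*t^2\sqrt{KK'} .
\end{equation}
We show that $\Ex K'/K$ is exponentially small in $x$.

Call a group \emph{crowded} if it contains more than $e^{\varepsilon\ell/2}$ listed atoms. There are at most $Ke^{-\varepsilon\ell/2+o(x)}$ crowded groups. Let $\mathcal B_i$ be the event that $j_i$ is listed and group $i$ is not crowded. Let $\Prb_0$ be the law under which the $i$th source is omitted from $Y$, the function $\mathcal L(\cdot)$ being unchanged. Under $\Prb_0$ the index $j_i$ is independent of $Y$, so
\[
\Prb_0(\mathcal B_i)\le8e^{-\ell+\varepsilon\ell/2}.
\]

Condition on $j_i$ and on the sum $G_{-i}$ of the other sources. With $w=\varphi_{j_i}^H(Y-G_{-i})$, the likelihood ratio of $Y$ under $\Prb$ and $\Prb_0$ is $e^{-t^2}\Ex_be^{2t\ip bw}$. It increases with $\|w\|$ and has $\Prb_0$-mean one. Put $y=L+(1-\varepsilon)\kappa^2$. On $\{\|w\|^2\le y\}$, the ratio is therefore at most
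\[
\frac1{\Prb_0(\|w\|^2\ge y)}\le\frac{(L-1)!\,e^y}{y^{L-1}}\le ey\,e^{\Lambda(y)}\le ex\,e^{(1-\varepsilon)\ell}.
\]
Here we used the gamma tail formula, Stirling's bound, and the convexity of $\Lambda$ with $\Lambda(L)=0$.

Under $\Prb$ and given $b_i$, we have $\Ex\|w\|^2=t^2+L\le y-\varepsilon x/10$. Since $y\le x$, Gaussian concentration gives $\Prb(\|w\|^2>y)\le e^{-\varepsilon^2x/400}$. Therefore
\[
\Prb(\mathcal B_i)\le e^{-\varepsilon^2x/400}+8ex\,e^{-\varepsilon\ell/2}.
\]
Together with the count of crowded groups, this proves the claim about $\Ex K'/K$.

As $D_*=e^{o(x)}$ and $t\to\infty$, \eqref{eq:overlap} gives $\Ex\ip XG=o(Kt^2)$. The Bayes risk is $(1-o(1))Kt^2=(1-\varepsilon-o(1))\kappa r$. Letting $\varepsilon\downarrow0$ completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}
The estimator is a proximal map. So $\hat G(\cdot)$ is $1$-Lipschitz, and $Z(Y)=Y-\hat G(Y)$ is monotone. We may assume that the risk at $G=0$ is at most $kL$, since otherwise there is nothing to prove. The risk at any $G$ is then at most $2kL+8\|G\|^2$. By \eqref{eq:trunc}, it suffices to bound the average risk under the Gaussian prior $G=\Psi\Gamma$ above.

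Given the frequencies, the posterior mean is $Y-(I+T)^{-1}Y$. The average risk is thus \eqref{eq:bayes} plus $\Ex\|\Delta\|^2$, where $\Delta=Z(Y)-(I+T)^{-1}Y$.

Put $B=(I+T)^{1/2}-I$ and $\rho=\sqrt{1+p}$. Write $Y=W+BW$, with $W$ standard Gaussian and independent of the frequencies. Monotonicity gives
\[
\ip{Z(Y)}{BW}\ge\ip{Z(W)}{BW}=\ip W{BW}-\ip{\hat G(W)}{BW}.
\]
Since $0\preceq\Ex B\preceq\Ex T/2=\frac{pK}{2M}I$,
\[
|\Ex\ip{\hat G(W)}{BW}|\le\sqrt{kL}\,\frac{pK}{2M}\sqrt{ML}=o(KL).
\]
Now $(I+T)^{-1}Y=(I+B)^{-1}W$, so \eqref{eq:trace} gives
\[
\Ex\ip\Delta{BW}\ge KL\big((\rho-1)(1-1/\rho)-o(1)\big),\qquad
\Ex\|BW\|^2=KL\big((\rho-1)^2+o(1)\big).
\]
By Cauchy--Schwarz, $\Ex\|\Delta\|^2\ge KL((1-1/\rho)^2-o(1))$. Adding \eqref{eq:bayes}, the average risk is at least
\[
KL\big(2-2/\rho-o(1)\big)=(1-\varepsilon-o(1))\,\frac{2(1-1/\rho)}{\sqrt{\rho^2-1}}\,\sqrt L\,r .
\]
Take $p=\rho=(1+\sqrt5)/2$ and let $\varepsilon\downarrow0$. \qed

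\begin{thebibliography}{99}
\bibitem{AST} B. N. Bhaskar, G. Tang, and B. Recht, ``Atomic norm denoising with applications to line spectral estimation,'' \emph{IEEE Trans. Signal Process.}, vol. 61, no. 23, 2013.
\bibitem{YX} Z. Yang and L. Xie, ``On gridless sparse methods for line spectral estimation from complete and incomplete data,'' \emph{IEEE Trans. Signal Process.}, vol. 63, no. 12, 2015.
\bibitem{LC} Y. Li and Y. Chi, ``Off-the-grid line spectrum denoising and estimation with multiple measurement vectors,'' \emph{IEEE Trans. Signal Process.}, vol. 64, no. 5, 2016.
\bibitem{Gao} S. Gao, W. Wang, M. Wang, Z. Zhang, Z. Yang, X. Qiu, B. Zhang, and Y. Wu, ``A robust super-resolution gridless imaging framework for UAV-borne SAR tomography,'' arXiv:2402.01194, 2024.
\bibitem{TBR} G. Tang, B. N. Bhaskar, and B. Recht, ``Near minimax line spectral estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 1, 2015.
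\bibitem{LYTW} S. Li, D. Yang, G. Tang, and M. B. Wakin, ``Atomic norm minimization for modal analysis from random and compressed samples,'' \emph{IEEE Trans. Signal Process.}, vol. 66, no. 7, 2018.
\bibitem{DJ} D. L. Donoho and I. M. Johnstone, ``Minimax risk over $\ell_p$-balls for $\ell_q$-error,'' \emph{Probab. Theory Related Fields}, vol. 99, 1994.
\bibitem{DJM} D. L. Donoho, I. M. Johnstone, and A. Montanari, ``Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 6, 2013.
\bibitem{RT} P. Rigollet and A. B. Tsybakov, ``Exponential screening and optimal rates of sparse estimation,'' \emph{Ann. Statist.}, vol. 39, 2011.
\bibitem{BT} P. C. Bellec and A. B. Tsybakov, ``Bounds on the prediction error of penalized least squares estimators with convex penalty,'' arXiv:1609.06675, 2016.
\bibitem{WR} D. P. Wipf and B. D. Rao, ``An empirical Bayesian strategy for solving the simultaneous sparse approximation problem,'' \emph{IEEE Trans. Signal Process.}, vol. 55, no. 7, 2007.
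\bibitem{CL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.
\bibitem{Stein} C. M. Stein, ``Estimation of the mean of a multivariate normal distribution,'' \emph{Ann. Statist.}, vol. 9, 1981.
\bibitem{RAM} Z. Yang and L. Xie, ``Enhancing sparsity and resolution via reweighted atomic norm minimization,'' \emph{IEEE Trans. Signal Process.}, vol. 64, no. 4, 2016.
\bibitem{Nem} A. Nemirovski, ``Topics in non-parametric statistics,'' in \emph{Lecture Notes in Math.}, vol. 1738. Springer, 2000.
\bibitem{CM} M. Celentano and A. Montanari, ``Fundamental barriers to high-dimensional regression with convex penalties,'' \emph{Ann. Statist.}, vol. 50, 2022.
\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.
\bibitem{RV} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol. 61, 2008.
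\end{thebibliography}

\end{document}
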